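# A Short Convergence Proof for the Ishikawa-Hybrid Proximal Point Algorithm with (A, η)-Accretive Mappings, with Necessary Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu, and Jin stated a linear convergence theorem for an inexact two-stage algorithm for the inclusion $u\in N(Qx,gx)+M(Qx)$ in a $q$-uniformly smooth Banach space. Examples on the real line show that the printed statement is false. A corrected theorem is proved by applying one elementary estimate twice. The corrections restore a factor in the contraction condition and a term in the algorithm, both of which occur in the original computations, and express the rate through the corrected contraction constant and the lower limit of the step sizes, assumed positive. Under the corrected condition, and for nonsummable step sizes, the unmodified algorithm is shown to converge to the solution $x^*$ if and only if $Qx^*=x^*$.

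## 1. Introduction

Rockafellar [1] studied the linear convergence of the proximal point algorithm with relative errors, and Eckstein and Bertsekas [2] treated a relaxed form of the algorithm. Lan, Cho, and Verma [3] introduced $(A,\eta)$-accretive mappings and their resolvents, and Verma [4] considered a hybrid algorithm in the corresponding monotone setting. Li, Xu, and Jin [5] combined these ideas with the two-stage iteration of Ishikawa [6]. Their main result [5, Theorem 4.3] asserts linear convergence to a solution whose existence is asserted in [5, Theorem 3.2]. Variants for systems and for fuzzy inclusions appear in [7, 8].

The purpose of this paper is to give a simpler proof. The literal statement of [5, Theorem 4.3] cannot be proved, because it is false (Example 4.5). We make three corrections.

1. The condition [5, (3.2), (4.4)] has $\alpha^q$ where the computations [5, (3.6), (4.9)] give $\alpha^q\chi^q$. We use the latter. Likewise, we take the contraction constant in the rate from [5, (4.13)] rather than [5, (4.5)].
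2. The algorithm omits a term $x-Qx$ that is present in its analysis [5, (4.7), (4.18)]. We restore the term. We also treat the printed algorithm when $Qx^*=x^*$. For nonsummable step sizes, this is the only case in which it converges to $x^*$.
3. The rate must be expressed through $\liminf\alpha_n$, assumed positive, instead of $\limsup\alpha_n$.

The other assumptions on the space and the mappings are unchanged. We do not need the monotonicity of $\{\rho_n\}$, and we allow $\alpha_n=1$ and $\beta_n=1$.

The argument in [5, (4.6)–(4.24)] repeats the contraction estimate of the existence proof, introduces two auxiliary exact sequences, compares them with the inexact ones, and combines the resulting recursions. We use none of these steps. We regard the iteration mapping as a contraction in two variables and absorb each error *before* taking the convex combination. Both stages then stay in the ball about $x^*$ of radius $\|x_n-x^*\|$, and the single inequality (4.4) handles both.

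The ingredients are known. Lemma 2.2 is from [3], and Lemma 3.1 is a two-variable form of the computation in [5, Section 3]. Both are proved here. The absorption of a relative error goes back to [1, Theorem 2], and the closest formulation that we know is the one-stage estimate of Ouyang [9, Lemma 2.4]. Keeping the intermediate point in a ball is familiar from exact Ishikawa iterations. Our contribution is this arrangement of the proof, together with the corrections and their necessity. Apart from basic properties of the duality mapping, we quote only Banach's contraction principle and Xu's inequality, which defines the constant $c_q$ in the hypothesis.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real $q$-uniformly smooth Banach space with $q>1$. Its generalized duality mapping $J_q:X\to X^*$ is single valued and satisfies $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$. By a theorem of Xu [10], there is a constant $c_q>0$ such that

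$$
\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+c_q\|y\|^q,\qquad x,y\in X. \tag{2.1}
$$

Given $A,Q,g:X\to X$, $\eta,N:X\times X\to X$, $M:X\to2^X$, and $u\in X$, the problem is to find $x\in X$ with

$$
u\in N(Qx,gx)+M(Qx). \tag{2.2}
$$

The following assumptions, which are those of [5], are in force throughout.

**Assumption 2.1.** There are positive constants $\tau,r,m,\alpha,\chi,\varphi,\gamma,\mu,\nu,\psi,\kappa$ such that the following hold for all $x,x',v,v'\in X$.

(i) $A$, $Q$, and $g$ are Lipschitz continuous with constants $\alpha$, $\chi$, and $\varphi$, and $\|\eta(x,x')\|\le\tau\|x-x'\|$.

(ii) $A$ is strongly $\eta$-accretive and $Q$ is strongly accretive:

$$
\langle Ax-Ax',J_q\eta(x,x')\rangle\ge r\|x-x'\|^q,\qquad
\langle Qx-Qx',J_q(x-x')\rangle\ge\gamma\|x-x'\|^q.
$$

(iii) $M$ is $(A,\eta)$-accretive: $(A+tM)(X)=X$ for every $t>0$, and

$$
\langle p-p',J_q\eta(x,x')\rangle\ge-m\|x-x'\|^q\qquad\text{for }p\in Mx,\ p'\in Mx'.
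$$

(iv) $\|N(x,v)-N(x',v')\|\le\mu\|x-x'\|+\nu\|v-v'\|$, and $N$ is relaxed cocoercive with respect to $AQ$: with $f=N(Qx,v)-N(Qx',v)$,

$$
\langle f,J_q(AQx-AQx')\rangle\ge-\psi\|f\|^q+\kappa\|x-x'\|^q.
$$

**Lemma 2.2** (see [3]). *For $0<t<r/m$, the resolvent $R_t=(A+tM)^{-1}$ is single valued on $X$ and Lipschitz continuous with constant $L(t)=\tau^{q-1}/(r-mt)$.*

*Proof.* By (iii), $R_t(s)$ is nonempty for every $s$. If $x\in R_t(s)$ and $x'\in R_t(s')$, then (i)–(iii) give

$$
(r-mt)\|x-x'\|^q\le\langle s-s',J_q\eta(x,x')\rangle\le\tau^{q-1}\|s-s'\|\,\|x-x'\|^{q-1}.
$$

Hence $\|x-x'\|\le L(t)\|s-s'\|$, which proves both assertions. □

## 3. The Existence and Uniqueness of the Solution

For $0<t<r/m$, define

$$
S_t(y,x)=R_t\big(AQy-tN(Qy,gx)+tu\big),\qquad T_t(y,x)=y-Qy+S_t(y,x), \tag{3.1}
$$

and put

$$
\begin{gathered}
K=1+c_q\chi^q-q\gamma,\qquad D(t)=\alpha^q\chi^q+(c_qt^q+qt\psi)\mu^q\chi^q-qt\kappa,\\
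h(t)=K^{1/q}+L(t)\big(D(t)^{1/q}+t\nu\varphi\big).
\end{gathered} \tag{3.2}
$$

The next proof shows that $K$ and $D(t)$ are nonnegative. Thus $h$ is well defined and continuous on $(0,r/m)$.

**Lemma 3.1.** *Let $0<t<r/m$.*

(i) *A point $x$ solves (2.2) if and only if $S_t(x,x)=Qx$, or equivalently $T_t(x,x)=x$.*

(ii) *For both $F=S$ and $F=T$, and all $x,x',y,y'\in X$,*

$$
\|F_t(y,x)-F_t(y',x')\|\le h(t)\max\{\|y-y'\|,\|x-x'\|\}. \tag{3.3}
$$

*Proof.* The equation $S_t(x,x)=Qx$ means that $AQx-tN(Qx,gx)+tu\in AQx+tM(Qx)$, which is (2.2). This proves (i).

For (ii), let $e=AQy-AQy'$ and $f=N(Qy,gx)-N(Qy',gx)$. By (2.1) and Assumption 2.1,

$$
\begin{gathered}
\|e-tf\|^q\le\|e\|^q+(c_qt^q+qt\psi)\|f\|^q-qt\kappa\|y-y'\|^q\le D(t)\|y-y'\|^q,\\
\|y-y'-(Qy-Qy')\|^q\le K\|y-y'\|^q.
\end{gathered}
$$

The arguments of $R_t$ in $S_t(y,x)$ and $S_t(y',x')$ differ by $e-tf-t\big(N(Qy',gx)-N(Qy',gx')\big)$. Lemma 2.2 therefore gives

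$$
\|S_t(y,x)-S_t(y',x')\|\le L(t)\big(D(t)^{1/q}\|y-y'\|+t\nu\varphi\|x-x'\|\big).
$$

Passing from $S$ to $T$ adds at most $K^{1/q}\|y-y'\|$. So (3.3) holds in both cases. □

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose that $\rho\in(0,r/m)$ satisfies $h(\rho)<1$, that is,*

$$
\tau^q\Big[\big(\alpha^q\chi^q+c_q\rho^q\mu^q\chi^q+q\rho\psi\mu^q\chi^q-q\rho\kappa\big)^{1/q}+\rho\nu\varphi\Big]<\tau(r-m\rho)\big(1-K^{1/q}\big). \tag{3.4}
$$

*Then (2.2) has exactly one solution $x^*$.*

*Proof.* By Lemma 3.1, $x\mapsto T_\rho(x,x)$ is a contraction of $X$ whose fixed points are the solutions. Apply Banach's principle. □

The condition printed in [5] is (3.4) with $\alpha^q$ in place of $\alpha^q\chi^q$. It implies (3.4) when $\chi\le1$.

## 4. The Ishikawa-Hybrid Algorithm and Its Convergence

**Algorithm 4.1.** Fix $F=T$ or $F=S$. Let $\{\alpha_n\},\{\beta_n\},\{a_n\},\{b_n\}$ be nonnegative sequences with $a_n,b_n\to0$ and with $\alpha_n,\beta_n\le1$ for all large $n$. Let $\rho_n,\rho\in(0,r/m)$ with $\rho_n\to\rho$. Starting from any $x_0\in X$, choose successively $z_n,y_n,w_n,x_{n+1}$ so that

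$$
\begin{aligned}
\|z_n-F_{\rho_n}(x_n,x_n)\|&\le b_n\|z_n-x_n\|,&\qquad y_n&=(1-\beta_n)x_n+\beta_nz_n,\\
\|w_n-F_{\rho_n}(y_n,x_n)\|&\le a_n\|w_n-y_n\|,&\qquad x_{n+1}&=(1-\alpha_n)x_n+\alpha_nw_n.
\end{aligned} \tag{4.1}
$$

Such choices exist, since exact evaluation is allowed. The case $F=S$ is the printed iteration [5, Algorithm 4.1], and $F=T$ restores the missing term. The two coincide when $Q=I$.

**Theorem 4.2.** *Let Assumption 2.1 and (3.4) hold, and let $x^*$ be the solution of (2.2). Let $\{x_n\}$ be generated by Algorithm 4.1, where either $F=T$, or $F=S$ and $Qx^*=x^*$. Then there are numbers $h_n\to h(\rho)$ such that, for all large $n$,*

$$
\|x_{n+1}-x^*\|\le\big(1-\alpha_n(1-h_n)\big)\|x_n-x^*\|. \tag{4.2}
$$

*Consequently, $x_n\to x^*$ if $\sum\alpha_n=\infty$. If $a=\liminf\alpha_n>0$, the convergence is linear with rate*

$$
\theta=1-a+a\,h(\rho)<1, \tag{4.3}
$$

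*in the sense that, for each $\theta'>\theta$, we have $\|x_{n+1}-x^*\|\le\theta'\|x_n-x^*\|$ for all large $n$.*

*Proof.* In either case, Lemma 3.1(i) gives $F_{\rho_n}(x^*,x^*)=x^*$. Put $d_n=\|x_n-x^*\|$ and $\varepsilon_n=\max\{a_n,b_n\}$. For large $n$ we have $\varepsilon_n<1$, and

$$
h_n:=\frac{h(\rho_n)+\varepsilon_n}{1-\varepsilon_n}\longrightarrow h(\rho)<1.
$$

Take $n$ so large that also $h_n<1$ and $\alpha_n,\beta_n\le1$.

Suppose that $\|y-x^*\|\le d_n$ and $\|v-F_{\rho_n}(y,x_n)\|\le\varepsilon_n\|v-y\|$. Then (3.3) and the triangle inequality give

$$
\|v-x^*\|\le h(\rho_n)d_n+\varepsilon_n\big(\|v-x^*\|+d_n\big),\qquad\text{that is,}\qquad\|v-x^*\|\le h_nd_n. \tag{4.4}
$$

Applying this to $(y,v)=(x_n,z_n)$ gives $\|z_n-x^*\|\le d_n$, so $\|y_n-x^*\|\le d_n$ by convexity. We may therefore apply it to $(y,v)=(y_n,w_n)$, which gives $\|w_n-x^*\|\le h_nd_n$. Hence $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nh_nd_n$, and this is (4.2).

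For large $n$, the factor in (4.2) is at most $\exp(-\alpha_n(1-h(\rho))/2)$. Thus $d_n\to0$ if $\sum\alpha_n=\infty$. The upper limit of that factor is $\theta$, which proves the last assertion. □

**Remark 4.3.** If $\alpha_n\to a>0$, then (4.3) is exactly the limit of the factors $\theta_n$ computed in [5, (4.12), (4.13)]. So the shorter argument loses nothing in the rate.

The proof of the main theorem is now complete. The rest of the paper shows why the corrections are needed.

**Proposition 4.4.** *Let Assumption 2.1 and (3.4) hold, and let $\{x_n\}$ be generated by Algorithm 4.1.*

(i) *If $F=S$ and $\sum\alpha_n=\infty$, then $x_n\to x^*$ if and only if $Qx^*=x^*$.*

(ii) *In either case of Theorem 4.2, suppose that $\|x_{n+1}-x^*\|\le\theta'\|x_n-x^*\|$ for some $\theta'\in(0,1)$ and all large $n$. Then $\liminf\alpha_n>0$, or $x_n=x^*$ for all large $n$.*

*Proof.* (i) Sufficiency is part of Theorem 4.2. Conversely, let $x_n\to x^*$, put $p=Qx^*=S_{\rho_n}(x^*,x^*)$, and suppose that $\delta=\|p-x^*\|>0$. By (3.3) and (4.1),

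$$
\begin{aligned}
(1-b_n)\|z_n-p\|&\le h(\rho_n)\|x_n-x^*\|+b_n\|x_n-p\|,\\
(1-a_n)\|w_n-p\|&\le h(\rho_n)\max\{\|y_n-x^*\|,\|x_n-x^*\|\}+a_n\|y_n-p\|.
\end{aligned}
$$

The first line gives $z_n\to p$, so $\limsup\|y_n-x^*\|\le\delta$. The second then gives $\limsup\|w_n-p\|\le h(\rho)\delta$. Since $\|x_n-p\|\to\delta$, for large $n$ we obtain

$$
\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n\|w_n-p\|\le\|x_n-p\|-\tfrac12(1-h(\rho))\delta\,\alpha_n.
$$

Summing these inequalities contradicts $\sum\alpha_n=\infty$.

(ii) For large $n$, the proof of Theorem 4.2 gives $\|w_n-x^*\|\le d_n$. Hence $(1-2\alpha_n)d_n\le d_{n+1}\le\theta'd_n$. Either $d_n$ vanishes from some index on, or $\alpha_n\ge(1-\theta')/2$ for all large $n$. □

**Example 4.5.** Let $X=\mathbb R$, $q=2$, $c_2=1$, $A=g=I$, $\eta(x,x')=x-x'$, and $Mx=\{0\}$. Take

$$
\tau=r=\alpha=\varphi=\psi=\rho=1,\qquad m=\tfrac1{10},\qquad a_n=b_n=\beta_n=0,
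$$

and any positive sequence $\rho_n\uparrow1$. Then $R_t=I$, and the condition printed in [5] becomes

$$
\sqrt{1+3\mu^2\chi^2-2\kappa}+\nu<\tfrac9{10}\Big(1-\sqrt{1+\chi^2-2\gamma}\Big). \tag{4.5}
$$

In each case below, $Q$ is affine with slope $\chi=\gamma$, and $N$ has slope $\mu$ in its first variable. The cocoercivity assumption reduces to $\kappa\le(\mu+\mu^2)\chi^2$, and Assumption 2.1 holds.

(a) *The printed condition does not imply existence.* Let $Qx=5x/4$, $N(y,v)=2y/5-v/2$, and $u=1$, with $\mu=2/5$, $\nu=1/2$, and $\kappa=7/8$. Then (4.5) reads $1/2<27/40$. But $N(Qx,gx)=0$ for every $x$, so (2.2) has no solution.

(b) *The printed algorithm can miss the solution.* Let $Qx=x+1$, $N(y,v)=y$, and $u=0$, with $\mu=1$, $\nu=1/10$, and $\kappa=2$. Both (3.4) and (4.5) hold, $h(1)=1/9$, and $x^*=-1$. With $\alpha_n=1/2$, the printed algorithm is

$$
x_{n+1}=\tfrac12x_n+\tfrac12(1-\rho_n)(x_n+1).
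$$

If $x_0=0$, all iterates are nonnegative, so they do not converge to $x^*$.

(c) *The upper limit of the step sizes does not control convergence.* In (b), replace $Q$ by $I$ and take $x_0=1$. Now $x^*=0$ and $x_{n+1}=(1-\alpha_n\rho_n)x_n$. The choice $\alpha_n=0$, which [5] permits, gives a constant sequence. If $\alpha_n$ alternates between $0$ and $1/2$, the rate claimed in [5] is $5/9$. However,

$$
\limsup\frac{x_{n+1}}{x_n}=1\qquad\text{and}\qquad x_n^{1/n}\to2^{-1/2}>\tfrac59.
$$

(d) *The printed rate need not be a real number.* In (b), replace $Q$ by $\chi I$ with $\chi=13/12$, and take $\kappa=(1+3\chi^2)/2$. Then (4.5) reads $1/10<33/40$, and (3.4) holds because $h(1)=71/108$. The rate [5, (4.5)] contains the square root of

$$
\alpha^q+qc_q\psi\mu^q\rho-q\kappa\rho+\mu^q\rho^q=3-3\chi^2<0.
$$
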